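# The Minimum Magnitude for Exact Support Recovery of Sparse Signals under $l_\infty$ Bounded Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how large the nonzero entries of a $K$-sparse signal $x$ must be if some decoder is to recover its support from $y=Ax+v$ for every noise vector with $\|A^*v\|_\infty\le\varepsilon$. The matrix $A\in\mathbb C^{n\times N}$ has columns of norm at most one. Let $L$ be the maximum of $\|z\|_\infty$ subject to $\|z\|_1\le K$ and $\|A^*Az\|_\infty\le1$, which can be computed by convex programming. For every such matrix, the threshold is at least $L\varepsilon/15$. If the restricted isometry constant satisfies $\delta_{2K}<1$, the threshold is at most $4L\varepsilon/(1-\delta_{2K})$. As $\delta_{2K}\to0$, it equals $(2+o(1))L\varepsilon$, and a decoder based on convex programming attains this value. For $N\ge2n$, no choice of matrix and decoder brings the threshold below a constant multiple of $(1+K/\sqrt n)\varepsilon$. This order is attained for large $n$ when $N\le n^b$ and $K\le n^{1-a}$, with $a>0$ and $b$ fixed. The lower bounds rest on a dimension-free comparison between sparse and $l_1$ bounded vectors, which we prove by a greedy pursuit.**

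***Index Terms*—Compressed sensing, support recovery, orthogonal matching pursuit, Dantzig selector, restricted isometry property, coherence**

## I. Introduction

### A. Overview

Consider the model
$$y=Ax+v,\qquad \|A^*v\|_\infty\le\varepsilon, \tag{1}$$
where $A=[\alpha_1,\dots,\alpha_N]\in\mathbb C^{n\times N}$ is known and $x$ is $K$-sparse, that is, has at most $K$ nonzero entries. The noise in (1) is called $l_\infty$ bounded. It is the noise model of the Dantzig selector [4] and a standard one for orthogonal matching pursuit (OMP) [1]–[3]. To fix the scale, **we assume throughout that $\|\alpha_j\|_2\le1$ for all $j$.**

A decoder is any function of $y$. It may depend on $A$, $K$ and $\varepsilon$, and its cost is unrestricted. Let $M_K(A)$ be the infimum of all $t$ for which some decoder returns $\operatorname{supp}(x)$ whenever (1) holds, $x$ is $K$-sparse, and
$$|x_i|>t\varepsilon\quad\text{for all } i\in\operatorname{supp}(x). \tag{2}$$
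This number does not depend on $\varepsilon>0$, and it may be infinite. Every sufficient condition on the minimum magnitude, for OMP or any other algorithm, is an upper bound on $M_K(A)$. Our aim is to find $M_K(A)$ itself.

The restricted isometry constant (RIC) $\delta_s$ is the least $\delta\ge0$ such that
$$(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2$$
for all $s$-sparse $z$.

### B. Existing Results

Liu, Fang and Liu [1], improving on Wen et al. [2], showed that OMP recovers the support in (1) if $\delta_{K+1}<1/\sqrt{K+1}$ and (2) holds with
$$t=\frac{\sqrt K}{1-\delta_{K+1}}+\frac{1-\delta_{K+1}+\sqrt K\delta_{K+1}}{(1-\delta_{K+1})(1-\sqrt{K+1}\,\delta_{K+1})}.$$
The necessary condition in [2] is $t\ge2/(1-\sqrt{K+1}\,\delta_{K+1})$. It concerns one algorithm on a worst-case matrix. These results do not say what is possible for a given matrix, for the best matrix, or for other decoders.

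For $l_1$ methods, entrywise error bounds are known under small coherence [5] and in terms of cone invertibility factors [6]. Computable upper bounds appear in [7], [8]. Necessary conditions are known when the guarantee must also cover non-sparse signals, with an $l_1$ tail term in the error [8], [9]. Such a guarantee can be tested on dense vectors in the null space of $A$. A guarantee for exactly sparse signals cannot be tested in this way, which is the main difficulty here.

The closest work is that of Chen, Li, Tian and Zhu [10], whose main theorems are stated for Gaussian matrices. When the signal and noise may depend on the matrix, they show that entrywise recovery at the noise level takes about $K^2$ measurements, up to a logarithmic factor. When signal and noise are independent of the matrix, about $K\ln N$ measurements suffice.

### C. Paper Contribution

Put $G=A^*A$ and define
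$$\mathcal S_K=\{z:\ |\operatorname{supp}(z)|\le K,\ \|Gz\|_\infty\le1\},\qquad \mathcal C_K=\{z:\ \|z\|_1\le K,\ \|Gz\|_\infty\le1\},$$
$$L_K(A)=\max_{z\in\mathcal C_K}\|z\|_\infty .$$
Computing $L_K(A)$ takes $N$ convex programs, which are linear programs when $A$ is real. We prove the following.

1. For every matrix, $\mathcal C_K$ lies in 30 times the closed convex hull of $\mathcal S_K$ (Theorem 1).
2. For every matrix, $M_K(A)\ge L_K(A)/15$. The two quantities have the same order when $\delta_{2K}$ is bounded away from one, and their ratio tends to 2 as $\delta_{2K}\to0$ (Theorems 2 and 3).
3. For $N\ge2n$, a bounded threshold requires order $K^2$ measurements for all matrices and all decoders. When also $N\le n^b$ and $K\le n^{1-a}$, the best threshold has order $1+K/\sqrt n$ for large $n$ (Theorem 4).

We also show that, under constant RIC bounds, OMP and the Dantzig selector are optimal up to constants for every seminorm loss. Finally, a bounded threshold forces the null space property and the existence of a large incoherent system.

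Section II states the results, Section III proves them, and Section IV concludes. The lemmas are proved in the appendices.

*Notation:* We write $\langle x,y\rangle=y^*x$, and $e_i$ is the $i$th coordinate vector. The symbols $A_\Lambda$ and $z_\Lambda$ denote restrictions to an index set $\Lambda$, and we extend $z_\Lambda$ by zeros when convenient. The symbol $\dagger$ denotes the pseudoinverse. The coherence of a family of unit vectors is the largest modulus of an inner product between two of its members. Always $1\le K\le N$.

## II. Main Results

**Theorem 1:** For every $A$ with columns of norm at most one, and every seminorm $p$ on $\mathbb C^N$,
$$\sup_{\mathcal C_K}p\le30\sup_{\mathcal S_K}p. \tag{3}$$
If moreover $\delta_{2K}\le\delta$ with $0<\delta\le1/400$, then
$$(1-5\sqrt\delta)\sup_{\mathcal C_K}p\le\sup_{\mathcal S_K}p. \tag{4}$$

*Proof:* See Section III-A.

*Remark 1:* For $G=I$, inequality (3) holds with constant one. This is the sparse representation of a polytope used by Cai and Zhang [11]. For general $G$, it matters that the columns which test the residual can also be used to correct it. Indeed, (3) fails if $\|Gz\|_\infty$ is replaced by $\|Az\|_2$ in both sets. Take $\delta_K\le1/2$, $N=2n$ and $n$ of order $K$. Then $K$-sparse vectors with $\|Az\|_2\le1$ have bounded entries. The null space, however, contains a vector with $\|z\|_1=K$ and an entry of order $\sqrt K$ (see Appendix I-E).

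**Theorem 2:** For every $A$ with columns of norm at most one,
$$M_K(A)\ge\frac{L_K(A)}{15}.$$
If $\delta_{2K}<1$, then also
$$M_K(A)\le\frac{4L_K(A)}{1-\delta_{2K}}.$$

*Proof:* See Section III-B.

*Remark 2:* The RIC does not determine the threshold, even in order of magnitude. Suppose $G$ is block diagonal, with $2\times2$ blocks having unit diagonal and off-diagonal entries $1/2$. Then $\delta_{2K}=1/2$ and $M_K(A)\le16$. In contrast, a matrix with $\delta_{2K}\le1/2$, $N=2n$ and $n$ of order $K$ has a threshold of order at least $\sqrt K$, by Theorem 4 below.

For small RIC we obtain the exact constant. The Dantzig selector [4] is any minimizer
$$x^D\in\arg\min\{\|z\|_1:\ \|A^*(y-Az)\|_\infty\le\varepsilon\}.$$

**Theorem 3:** There is an absolute constant $\delta_0>0$ such that, if $\delta_{2K}\le\delta$ with $0<\delta\le\delta_0$, then
$$2(1-5\sqrt\delta)L_K(A)\le M_K(A)\le2(1+2\sqrt\delta)L_K(A).$$
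The decoder in Table I recovers the support of every $K$-sparse $x$ in (1) that satisfies (2) with $t=2(1+2\sqrt\delta)L_K(A)$.

*Proof:* See Section III-C.

TABLE I. THE DECODER OF THEOREM 3 ($\eta=\sqrt\delta$)

| Step | Operation |
|---|---|
| 1 | For each $i$, choose $w_i$ to minimize $\lVert w\rVert_1+K\lVert e_i-Gw\rVert_\infty$. |
| 2 | Put $u=x^D+A^*(y-Ax^D)$. |
| 3 | Obtain $\tilde x$ from $u$ by setting to zero all entries of modulus at most $(1+\eta)\varepsilon$. |
| 4 | Put $\hat x_i=\tilde x_i+w_i^*A^*(y-A\tilde x)$ for each $i$. |
| 5 | Return $\{i:\lvert\hat x_i\rvert>(1+2\eta)L_K(A)\varepsilon\}$. |

Step 4 is the bias correction of [12], [13], and Step 1 is close to the contrast design of [8]. What is new is that no decoder does asymptotically better on the same matrix.

**Corollary 1:** Let $A$ be a real Gaussian matrix whose columns are normalized to unit length. If $K\to\infty$, $N/K\to\infty$ and $K\ln N/n\to0$, then, in probability,
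$$M_K(A)=(2+o(1))\left(1+K\sqrt{\frac{2\ln(N/K)}{n}}\right).$$

*Proof:* See Section III-D.

We now optimize over the matrix as well. Let $M(n,N,K)$ be the infimum of $M_K(A)$ over all $A\in\mathbb C^{n\times N}$ with columns of norm at most one.

**Theorem 4:** Let $n\ge2$ and $N\ge2n$.

(i) For every $K$,
$$M(n,N,K)\ge\max\left\{2,\ \frac K{210}\min\left\{1,\sqrt{\frac{\ln N}{n\ln n}}\right\}\right\}.$$

(ii) There is an absolute constant $C$ such that, if $n\ge CK\ln(eN/K)$, then
$$M(n,N,K)\le2+CK\sqrt{\frac{\ln(eN/K)}n}.$$

(iii) Fix $a\in(0,1)$ and $b>1$. If $N\le n^b$, $K\le n^{1-a}$ and $n\ge n_0(a,b)$, then
$$\frac1{211}\Big(1+\frac K{\sqrt n}\Big)\le M(n,N,K)\le C(a,b)\Big(1+\frac K{\sqrt n}\Big).$$

*Proof:* See Section III-E.

*Remark 3:* Theorem 4 extends the quadratic barrier of [10] to all matrices and gives the trade-off below that barrier. In the range of (iii), a threshold $t$ above a sufficiently large constant costs order $K^2/t^2$ measurements. For Gaussian matrices, Corollary 1 identifies both the logarithm and the leading constant.

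*Remark 4:* The two noise models of [1] are therefore fundamentally different. If $\|v\|_2\le\varepsilon$, magnitudes above $2\varepsilon/\sqrt{1-\delta_{2K}}$ determine the support, so order $K\ln(eN/K)$ measurements give a bounded threshold. Under (1), with the same number of measurements and $N\ge2n$, every matrix and decoder needs magnitudes of order at least $\varepsilon\sqrt{K/\ln(eN/K)}$.

Next we consider standard algorithms. For a seminorm $p$, let $E(p)$ be the infimum, over all estimators $\hat x(y)$, of the worst error $p(\hat x-x)$ over $K$-sparse $x$ and noise satisfying (1). At each iteration, OMP selects a column most correlated with the residual $r$ and refits $y$ by least squares on all selected columns.

**Proposition 1:** Consider either of the following estimators.

(i) The Dantzig selector, when $\delta_{2K}<\sqrt2/2$.

(ii) OMP with the stopping criterion $\|A^*r\|_\infty\le C_0\varepsilon$, when $\delta_{14K}\le1/7$. Here $C_0$ is an absolute constant, and the algorithm stops within $13K$ iterations.

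Then $p(\hat x-x)\le C\,E(p)$ for every $K$-sparse $x$ in (1) and every seminorm $p$. Thresholding $\hat x$ recovers the support whenever (2) holds with $t=CM_K(A)$. The constant $C$ depends only on $\delta_{2K}$ in (i) and is absolute in (ii).

*Proof:* See Section III-F.

The null space property and coherence are proposed in [1, Remark 5] as alternatives to the RIC. The next result shows that a small threshold forces a form of each, with no RIC assumption.

**Proposition 2:** Suppose that $M_K(A)\le M<\infty$.

(i) If $s<K/(30M)$, then $\|x^D-x\|_\infty\le30M\varepsilon$ for every $s$-sparse $x$ in (1). In particular, taking $\varepsilon=0$, $A$ has the null space property of order $s$.

(ii) The space $\mathbb C^n$ contains at least $N/(2K)$ unit vectors with coherence at most $1800M^2/K$.

*Proof:* See Section III-G.

*Remark 5:* Conversely, $N$ unit vectors with coherence at most $1/(4K)$ form a matrix with $M_K(A)\le4$, by (p4) below. Finding the least $n$ that allows a bounded threshold is thus the problem of packing lines at coherence of order $1/K$, up to a factor $2K$ in the number of lines.

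## III. Proof

Write $\kappa_s=\sup_{\mathcal S_s}\|z\|_\infty$ and $L=L_K(A)$. Testing $z=e_i$ shows that both are at least one. We use four elementary properties.

**(p1):** If $|U\cup\operatorname{supp}(z)|\le s$, then $\|((G-I)z)_U\|_2\le\delta_s\|z\|_2$. If $z$ is $s$-sparse and $\delta_s<1$, then
$$\|z\|_2\le\frac{\sqrt s\,\|Gz\|_\infty}{1-\delta_s},\qquad \|z\|_1\le\frac{s\|Gz\|_\infty}{1-\delta_s}.$$

**(p2)** (see [11]): Let $s$ be a positive integer. If $\|c\|_\infty\le1$ and $\|c\|_1\le s$, then $c$ is a convex combination of $s$-sparse vectors that are supported in $\operatorname{supp}(c)$ and have entries of modulus at most one. To see this, fix the phases and note that $\{t\in[0,1]^N:\sum t_j\le s\}$ has integral vertices.

**(p3):** By duality for the norm $\max\{\|Gz\|_\infty,\|z\|_1/K\}$,
$$L=\max_i\min_w\big(\|w\|_1+K\|e_i-Gw\|_\infty\big).$$
We denote the minimizers by $w_i$, as in Table I.

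**(p4):** $2\kappa_K\le M_K(A)\le2\kappa_{2K}$.

For the lower bound in (p4), take $z\in\mathcal S_K$ with $z_i\ne0$. Choose $x'$ with support $\operatorname{supp}(z)\setminus\{i\}$ and very large entries, and put $x=x'+2\varepsilon z$. Both signals satisfy (2) for $t<2|z_i|$, and their supports differ. Yet $Ax'+\varepsilon Az=Ax-\varepsilon Az$ is an admissible observation for both.

For the upper bound, suppose two $K$-sparse signals satisfy (2), have different supports and give the same observation. Their difference lies in $2\varepsilon\mathcal S_{2K}$ and has an entry of modulus above $t\varepsilon$. Hence $t<2\kappa_{2K}$.

Our main tool is OMP applied to the equation $G\zeta=f$. The vector $f$ need not lie in the range of $G$. We assume only that $f_\Lambda\perp\ker A_\Lambda$ whenever $|\Lambda|\le m$. Start from $\Lambda_0=\varnothing$. For $0\le k\le m$, choose $\zeta^k$ supported in $\Lambda_k$ with $(G\zeta^k)_{\Lambda_k}=f_{\Lambda_k}$, and put
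$$g^k=f-G\zeta^k,\qquad \gamma_k=\|g^k\|_\infty,\qquad E_k=\|A\zeta^k\|_2^2. \tag{5}$$
Then let $\Lambda_{k+1}=\Lambda_k\cup\{j_k\}$, where $|g^k_{j_k}|=\gamma_k$.

Lemmas 1–5 are proved in Appendix I, and Lemma 6 in Appendix II.

**Lemma 1:** In (5), $E_k=\langle\zeta^k,f\rangle$, and for $k<m$,
$$E_{k+1}-E_k\ge\max\{\gamma_k^2,\ \gamma_k\gamma_{k+1}/2\}.$$

**Lemma 2:** Let $m\ge1$, and suppose that $|\langle z,f\rangle|\le\kappa\|Gz\|_\infty$ for all $m$-sparse $z$. Then there is an $m$-sparse $\zeta$ such that $g=f-G\zeta$ vanishes on $\operatorname{supp}(\zeta)$ and
$$\|g\|_\infty\le4\pi\kappa/m.$$

**Lemma 3:** Suppose that $\delta_{2K}\le\delta\le1/3$, $z\in\mathcal C_K$ and $t>3\delta$. Put $d=(G-I)z$ and $B=\{j:|d_j|>t\}$. Then
$$|B|\le9\delta^2K/t^2,\qquad \|d_B\|_1\le9\delta^2K/t.$$

**Lemma 4:** Suppose that $\delta_{2K}\le\delta<\sqrt2/2$, and put $\rho=\delta/\sqrt{1-\delta^2}$. For $K$-sparse $x$ in (1),
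$$x^D-x\in C_\delta\,\varepsilon\,\mathcal C_K,\qquad C_\delta=\frac8{(1-\rho)^2(1-\delta)}.$$

**Lemma 5** (a form of Alon's bound [14]): Let $n\ge2$ and $N\ge2n$. Suppose $H\in\mathbb C^{N\times N}$ has rank at most $n$ and all entries of $H-I$ have modulus at most $d$. Then
$$d\ge\frac1{14}\min\left\{1,\sqrt{\frac{\ln N}{n\ln n}}\right\}.$$

**Lemma 6:** Under the hypotheses of Theorem 4(iii), there is an $n\times N$ matrix with unit columns, coherence at most $C(a,b)/\sqrt n$, and $\delta_{2K}\le1/2$.

### A. Proof of Theorem 1

We first prove (3). By the Hahn–Banach theorem, it suffices to treat $p(z)=|\langle z,f\rangle|$. We may assume that $\kappa=\sup_{\mathcal S_K}p$ is finite. By scaling, $|\langle z,f\rangle|\le\kappa\|Gz\|_\infty$ for every $K$-sparse $z$, including those with $Gz=0$.

Apply Lemma 2 with $m=K-\lfloor K/4\rfloor\ge3K/4$. It gives an $m$-sparse $\zeta$ with
$$f=G\zeta+g,\qquad \langle\zeta,g\rangle=0,\qquad \|g\|_\infty\le\frac{16\pi\kappa}{3K}. \tag{6}$$

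Fix $z\in\mathcal C_K$, and note that $\|Az\|_2^2=\langle Gz,z\rangle\le K$. Let $Q$ be the orthogonal projection onto $(A\zeta)^\perp$. Start from $w=0$ and $r=QAz$. As long as some correlation $c=\langle r,\alpha_j\rangle$ has $|c|>2$, update
$$w\leftarrow w+ce_j,\qquad r\leftarrow r-cQ\alpha_j.$$
Since $Qr=r$ and $\|Q\alpha_j\|_2\le1$, each update lowers $\|r\|_2^2$ by at least $|c|^2$. The sum of the numbers $|c|^2$ is therefore at most $K$. The process stops after at most $\lfloor K/4\rfloor$ updates, with
$$\|w\|_1\le K/2,\qquad \|A^*r\|_\infty\le2.$$

At that point $r=QA(z-w)=A(z-w-\beta\zeta)$ for some scalar $\beta$. The vector $z'=w+\beta\zeta$ is $K$-sparse, and
$$\|Gz'\|_\infty=\|Gz-A^*r\|_\infty\le3.$$
By (6),
$$\langle z-z',f\rangle=\langle r,A\zeta\rangle+\langle z-w-\beta\zeta,g\rangle=\langle z-w,g\rangle.$$
Hence
$$|\langle z,f\rangle|\le3\kappa+\frac{3K}2\cdot\frac{16\pi\kappa}{3K}=(3+8\pi)\kappa\le30\kappa.$$

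We turn to (4). Put $\eta=\sqrt\delta\le1/20$ and $K'=K-\lfloor2\delta K\rfloor$.

First let $u$ be $K'$-sparse with $\|u\|_\infty\le1$. Run (5) with $f=(I-G)u$ and $m=K$. By (p1), $\|f_{\Lambda_k}\|_2\le\delta\sqrt K$. Thus $\|\zeta^k\|_2\le2\delta\sqrt K$ and $E_k\le2\delta^2K$. By Lemma 1, each step with $\gamma_k>\eta$ raises $E_k$ by more than $\delta$. So $\gamma_k\le\eta$ for some $k\le2\delta K$. Write $\zeta(u)$ for this iterate. Then
$$\|\zeta(u)\|_1\le2\delta K,\qquad \|G(u+\zeta(u))-u\|_\infty\le\eta,\qquad u+\zeta(u)\in(1+\eta)\mathcal S_K. \tag{7}$$

Now take $z\in\mathcal C_K$. Apply Lemma 3 with $t=\eta$, and put $c=z+d_B$. Then
$$\|c-Gz\|_\infty\le\eta,\qquad \|c-z\|_1\le9\delta\eta K\le\delta K.$$
In particular, $\|c\|_\infty\le1+\eta$ and $\|c\|_1\le(1+\delta)K\le(1+\eta)K'$. By (p2), $c=(1+\eta)\mathbb Eu$ for a finitely valued random vector $u$ of the kind just considered.

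By (7), the remainder
$$z''=z-(1+\eta)\mathbb E[u+\zeta(u)]$$
satisfies
$$\|Gz''\|_\infty\le\eta+(1+\eta)\eta\le3\eta,\qquad \|z''\|_1\le\delta K+2(1+\eta)\delta K\le3\eta K.$$
Thus $z''\in3\eta\,\mathcal C_K$, and
$$\sup_{\mathcal C_K}p\le(1+\eta)^2\sup_{\mathcal S_K}p+3\eta\sup_{\mathcal C_K}p.$$
The left side is finite because $\mathcal C_K$ is compact. Since $(1-3\eta)/(1+\eta)^2\ge1-5\eta$, inequality (4) follows. ∎

### B. Proof of Theorem 2

By (p4) and (3), $M_K(A)\ge2\kappa_K\ge L/15$. If $\delta_{2K}<1$, then (p1) gives
$$\mathcal S_{2K}\subset\frac2{1-\delta_{2K}}\,\mathcal C_K.$$
The upper bound follows from (p4). ∎

### C. Proof of Theorem 3

The lower bound follows from (p4) and (4).

For the upper bound, take $\delta_0\le1/400$ small enough for the estimates below. Lemma 4 gives $h=x^D-x\in9\varepsilon\,\mathcal C_K$. The vector in Step 2 is
$$u=x+A^*v+d,\qquad d=(I-G)h.$$
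Let $B=\{j:|d_j|>\eta\varepsilon\}$. Lemma 3, applied to $h/(9\varepsilon)$ with $t=\eta/9$, yields
$$|B|\le729\delta K,\qquad \|d_B\|_1\le729\delta\eta K\varepsilon.$$

For $j\notin B$ we have $|u_j-x_j|\le(1+\eta)\varepsilon$. Since $L\ge1$, the nonzero entries of $x$ exceed $2(1+\eta)\varepsilon$ in modulus. Step 3 therefore keeps such an index $j$ exactly when $x_j\ne0$. For $j\in B$ we have $|\tilde x_j-x_j|\le(2+\eta)\varepsilon+|d_j|$. Summing over $j$,
$$\|\tilde x-x\|_1\le\big(1+\eta+729\delta(2+2\eta)\big)K\varepsilon\le(1+2\eta)K\varepsilon.$$

Finally,
$$\hat x_i-x_i=(e_i-Gw_i)^*(\tilde x-x)+w_i^*A^*v.$$
By (p3), its modulus is at most $(1+2\eta)L\varepsilon$. The nonzero entries of $x$ exceed twice this bound, so Step 5 returns $\operatorname{supp}(x)$. ∎

### D. Proof of Corollary 1

All estimates below hold with probability tending to one. The standard RIC bound for Gaussian matrices [16, Ch. 9] and concentration of the column norms give $\delta_{2K}=o(1)$. By (p4), (4) and Theorem 3,
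$$M_K(A)=(2+o(1))\kappa_K.$$
Put $\tau=\sqrt{2\ln(N/K)/n}$. It remains to show that $\kappa_K=(1+o(1))(1+K\tau)$.

*Upper bound.* Given $\alpha_i$, the entries $G_{ij}$ with $j\ne i$ are independent. The even moments of $\sqrt nG_{ij}$ are at most those of a standard normal variable. Hence $\mathbb Ee^{\lambda nG_{ij}^2}\le(1-2\lambda)^{-1/2}$ for $0<\lambda<1/2$.

There are at most $N(eN/K)^K$ pairs $(i,S)$ with $|S|\le K$. Markov's inequality and a union bound, with $\lambda$ arbitrarily close to $1/2$, give
$$\sum_{j\in S\setminus\{i\}}G_{ij}^2\le(1+o(1))K\tau^2$$
for all these pairs. For $z\in\mathcal S_K$, (p1) gives $\|z\|_2\le(1+o(1))\sqrt K$. Therefore
$$|z_i|\le1+\Big|\sum_{j\ne i}G_{ij}z_j\Big|\le1+(1+o(1))K\tau.$$

*Lower bound.* For $j\ne1$, write $\alpha_j=t_j\alpha_1+b_j$ with $b_j\perp\alpha_1$. The $t_j$ are independent, with density proportional to $(1-t^2)^{(n-3)/2}$. For fixed $c\in(0,1)$, it follows that
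$$\Pr(|t_j|>c\tau)=(K/N)^{c^2+o(1)}.$$
So more than $K$ of the $|t_j|$ exceed $c\tau$. If $S$ indexes the $K-1$ largest, then $\sum_S|t_j|\ge(1-o(1))K\tau$.

Set $z_1=1+\sum_S|t_j|$, set $z_j=-\operatorname{sgn}t_j$ for $j\in S$, and let the other entries vanish. Then
$$Az=\alpha_1+\sum_{j\in S}z_jb_j.$$
Thus $(Gz)_1=1$, and for $l\ne1$,
$$(Gz)_l=t_l+\sum_{j\in S}z_j\langle b_j,b_l\rangle.$$
The term $j=l$, if present, has modulus at most one. Given $\alpha_1$, all $t_j$ and $b_l$, the other terms of the sum are independent, centered and sub-Gaussian with variance parameter $O(1/n)$. Their sum is $O(\sqrt{K\ln N/n})=o(1)$, uniformly in $l$. Also $\max_l|t_l|=o(1)$. Hence $\|Gz\|_\infty\le1+o(1)$, which proves the lower bound. ∎

### E. Proof of Theorem 4

The matrix $H=G[w_1,\dots,w_N]$ has rank at most $n$. By (p3), all entries of $H-I$ have modulus at most $L/K$. Lemma 5, Theorem 2 and the bound $M_K(A)\ge2\kappa_K\ge2$ prove (i). Since $N\ge n$, the lower bound in (iii) follows.

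For the upper bounds, suppose that $A$ has unit columns, coherence $\mu$ and $\delta_{2K}\le1/2$. Let $z\in\mathcal S_{2K}$, and write $z=Gz-(G-I)z$ on its support. By (p1),
$$\|z\|_\infty\le1+\min\{\delta_{2K}\|z\|_2,\ \mu\|z\|_1\}\le1+\min\{2\sqrt{2K}\,\delta_{2K},\ 4K\mu\}. \tag{8}$$

Under the hypothesis of (ii), a matrix with independent entries $\pm1/\sqrt n$ satisfies
$$\delta_{2K}\le C'\sqrt{K\ln(eN/K)/n}\le1/2$$
with positive probability, where $C'$ is absolute [16, Theorem 9.2]. Together with (8) and (p4), this proves (ii). For the upper bound in (iii), use the matrix of Lemma 6. ∎

### F. Proof of Proposition 1

For $z\in\mathcal S_K$, both $\varepsilon z$ and $-\varepsilon z$ are consistent with $y=0$. Hence, by (3),
$$E(p)\ge\varepsilon\sup_{\mathcal S_K}p\ge\frac\varepsilon{30}\sup_{\mathcal C_K}p.$$
It therefore suffices to show that $\hat x-x\in C'\varepsilon\,\mathcal C_K$. This also gives the claim on supports: threshold at $C'L\varepsilon$ and use $L\le15M_K(A)$. In case (i), the inclusion is Lemma 4.

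For (ii) we use Zhang's theorem [15] in the form of [16, Theorem 6.25]. If $\delta_{13K}\le1/7$ and $x$ is $K$-sparse, then after $12K$ iterations on $Ax+v'$ the residual of OMP has norm at most $C_1\|v'\|_2$, where $C_1$ is absolute.

Take $C_0=5C_1$, and suppose that OMP performs $13K$ iterations. Let $T$ be the union of $\operatorname{supp}(x)$ and the indices selected in these iterations. Let $v'$ be the projection of $v$ onto the range of $A_T$. Then
$$\|v'\|_2^2\le\frac{\|A_T^*v\|_2^2}{1-\delta_{14K}}\le17K\varepsilon^2.$$
Replacing $v$ by $v'$ changes no residual correlation with the columns in $T$. The same selections therefore form a run of OMP with matrix $A_T$ and data $Ax+v'$.

In that run, the squared residual after $12K$ iterations is at most $17C_1^2K\varepsilon^2$. Each of the next $K$ iterations lowers it by more than $C_0^2\varepsilon^2$, which is impossible.

So OMP stops earlier. The error $h=\hat x-x$ is then $14K$-sparse and satisfies $\|Gh\|_\infty\le(C_0+1)\varepsilon$. By (p1), $h\in17(C_0+1)\varepsilon\,\mathcal C_K$. ∎

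### G. Proof of Proposition 2

Theorem 2 gives $L\le15M$. By the definition of $L$, every vector $h$ satisfies
$$\|h\|_\infty\le L\max\{\|Gh\|_\infty,\ \|h\|_1/K\}.$$
Let $h=x^D-x\ne0$ and $S=\operatorname{supp}(x)$. Minimality of $\|x^D\|_1$ gives $\|h\|_1\le2\|h_S\|_1\le2s\|h\|_\infty$. Thus $L\|h\|_1/K<\|h\|_\infty$, and so
$$\|h\|_\infty\le L\|Gh\|_\infty\le30M\varepsilon.$$
This proves (i).

For (ii), we may assume that $L\le K/2$, since otherwise the stated coherence bound exceeds one. Put $r_i=Aw_i$. By (p3),
$$\|r_i\|_2\ge|(Gw_i)_i|\ge\frac12,\qquad |\langle r_i,r_j\rangle|\le|(w_j)_i|+\frac{L^2}K.$$
For each $j$, fewer than $K$ indices $i$ satisfy $|(w_j)_i|>L^2/K$. Join each such pair of distinct indices by an edge. The resulting graph has average degree at most $2(K-1)$, so Turán's theorem gives an independent set of size at least $N/(2K)$. On this set, the normalized vectors $r_i$ have coherence at most $8L^2/K\le1800M^2/K$. ∎

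## IV. Conclusion

For matrices with columns of norm at most one, the convex quantity $L_K(A)$ bounds from below the magnitude needed for exact support recovery under worst-case $l_\infty$ bounded noise. It determines that magnitude up to a constant when $\delta_{2K}$ is bounded away from one, and asymptotically exactly as $\delta_{2K}\to0$.

The best threshold over all matrices has order $1+K/\sqrt n$ in the range of Theorem 4(iii). In the wider range of Theorem 4(ii), our bounds differ by a factor of order at most $\sqrt{\ln n}$. For bounded thresholds, Remark 5 ties this gap to line packing. The lower bounds let the noise depend on the matrix and the signal, and they make no claim about independent random noise.

## Appendix I

### A. Proof of Lemma 1

For $l\ge k$, the vector $g^l$ vanishes on $\Lambda_k$. Hence
$$\langle A\zeta^k,A\zeta^l\rangle=\langle\zeta^k,f\rangle.$$
Taking $l=k$ gives $E_k=\langle\zeta^k,f\rangle$. Taking $l=k+1$ gives $E_{k+1}-E_k=D^2$, where $D=\|A(\zeta^{k+1}-\zeta^k)\|_2$.

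The columns have norm at most one, so $\|g^k-g^{k+1}\|_\infty\le D$. Coordinate $j_k$ shows that $\gamma_k\le D$. Consequently $\gamma_{k+1}\le\gamma_k+D\le2D$, and both bounds follow. ∎

### B. Proof of Lemma 2

The hypothesis implies $f_\Lambda\perp\ker A_\Lambda$ for $|\Lambda|\le m$, so (5) is defined. Let $\gamma=\min_{0\le k\le m}\gamma_k$. We must show that $\gamma\le4\pi\kappa/m$. We may assume $\gamma>0$. Testing the hypothesis on coordinate vectors gives $\kappa\ge\gamma_0>0$.

For $k<l$, the vector $\zeta^l-\zeta^k$ is $m$-sparse. Therefore
$$0\le E_l-E_k=\langle\zeta^l-\zeta^k,f\rangle\le\kappa\|g^k-g^l\|_\infty\le\kappa(\gamma_k+\gamma_l).$$
The intervals $[E_k-\kappa\gamma_k,\ E_k+\kappa\gamma_k]$ thus meet pairwise, so they have a common point $E_*$. Put
$$u_k=E_k-E_*,\qquad \omega=\kappa\gamma,\qquad \theta_k=\arctan(u_k/\omega).$$
The angles $\theta_k$ increase, and $\omega^2+u_k^2\le2\kappa^2\gamma_k^2$. By Lemma 1,
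$$\theta_{k+1}-\theta_k\ge\sin(\theta_{k+1}-\theta_k)=\frac{\omega(E_{k+1}-E_k)}{\sqrt{(\omega^2+u_k^2)(\omega^2+u_{k+1}^2)}}\ge\frac{\kappa\gamma\cdot\gamma_k\gamma_{k+1}/2}{2\kappa^2\gamma_k\gamma_{k+1}}=\frac\gamma{4\kappa}.$$
Summing over $0\le k<m$ gives $m\gamma/(4\kappa)\le\pi$. ∎

### C. Proof of Lemma 3

Let $X=\max_{|U|\le K}\|d_U\|_2$. Split the indices into consecutive blocks $T_0,T_1,\dots$ of size $K$, the last possibly smaller, in order of decreasing $|z_j|$. Then
$$\sum_{k\ge1}\|z_{T_k}\|_2\le\|z\|_1/\sqrt K\le\sqrt K.$$
Since $z=Gz-d$, we also have $\|z_{T_0}\|_2\le\sqrt K+X$. By (p1), $X\le\delta(2\sqrt K+X)$, so $X\le3\delta\sqrt K$.

As $t>3\delta$, this forces $|B|<K$, and hence $\|d_B\|_2^2\le9\delta^2K$. Both $t^2|B|$ and $t\|d_B\|_1$ are at most $\|d_B\|_2^2$. ∎

### D. Proof of Lemma 4

We follow the splitting method of [11]. Let $h=x^D-x$, $S=\operatorname{supp}(x)$ and $\sigma=\|h_{S^c}\|_1$. We claim that
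$$\|h_S\|_2\le\frac{\rho\sigma}{\sqrt K}+\frac{\|Ah\|_2}{\sqrt{1-\delta}}. \tag{9}$$
This is clear if $\sigma=0$. Otherwise, form $U$ by adding to $S$ the $k<K$ indices outside $S$ with $|h_j|>\sigma/K$. By (p2), $h_{U^c}$ is a convex combination of $(K-k)$-sparse vectors $u$, supported outside $U$, with $\|u\|_2\le\sigma/\sqrt K$.

For such a vector $u$, let $c=A_U^\dagger Au$, regarded as a vector supported on $U$. Then $(G(u-c))_U=0$, so $((G-I)(u-c))_U=c$. By (p1),
$$\|c\|_2^2\le\delta^2(\|u\|_2^2+\|c\|_2^2),$$
that is, $\|c\|_2\le\rho\|u\|_2$. The identity $h_U=A_U^\dagger Ah-A_U^\dagger Ah_{U^c}$ now gives (9).

Minimality of $\|x^D\|_1$ gives $\sigma\le\|h_S\|_1\le\sqrt K\|h_S\|_2$. Combining this with (9),
$$\|h\|_1\le2\sqrt K\|h_S\|_2\le\frac{2\sqrt K\,\|Ah\|_2}{(1-\rho)\sqrt{1-\delta}}.$$
Also $\|Gh\|_\infty\le2\varepsilon$, so $\|Ah\|_2^2\le2\varepsilon\|h\|_1$. Hence $\|h\|_1\le C_\delta K\varepsilon$. Since $C_\delta\ge2$, the lemma follows. ∎

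### E. Proof of Lemma 5

We first show that a matrix with $N$ columns and rank at most $R\le N/2$ has a null vector $h$ with
$$h_i=1,\qquad \sum_{j\ne i}|h_j|\le\sqrt{2R}\quad\text{for some } i. \tag{10}$$
Let $\Pi$ be the orthogonal projection onto the complement of the null space. Choose $i$ with $\Pi_{ii}\le R/N$, and put $h=(e_i-\Pi e_i)/(1-\Pi_{ii})$. Since $\sum_{j\ne i}|\Pi_{ji}|^2=\Pi_{ii}(1-\Pi_{ii})$, the Cauchy–Schwarz inequality gives (10).

We may assume $d<1/2$. Scale the rows of $H$ so that its diagonal entries equal one. The other entries then have modulus at most $2d$. Put
$$t=\min\Big\{n,\Big\lfloor\frac{\ln(N/2)}{\ln n}\Big\rfloor\Big\}\ge\frac14\min\Big\{n,\frac{\ln N}{\ln n}\Big\}.$$
As in [14], raise every entry to the power $t$. The resulting matrix has rank at most
$$R=\binom{n+t-1}t\le\min\{n^t,\ (2en/t)^t\},$$
and $n^t\le N/2$. Multiplying its $i$th row by the null vector from (10) gives $1\le(2d)^t\sqrt{2R}$. Thus $d^2\ge t/(16en)$. The lemma follows because $8\sqrt e<14$. ∎

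## Appendix II

Here we prove Lemma 6, using random polynomial phases. RIC bounds for independent columns with finitely many moments are known [18]; we give a direct argument for the case needed. Throughout, $n$ is large in terms of $a$ and $b$.

**Step 1: Coherence and tails.** Choose a prime $q\in[n/2,n]$ and a fixed even integer $D\ge84b/a$. Draw independent uniform polynomials $F_1,\dots,F_N$ of degree less than $D$ over $\mathbb F_q$. Let
$$\alpha_j=q^{-1/2}\big(e^{2\pi\mathrm iF_j(t)/q}\big)_{t\in\mathbb F_q},$$
padded with zeros to length $n$.

Except with probability at most $N^2q^{1-D}=o(1)$, all differences $F_j-F_l$ with $j\ne l$ are nonconstant. Weil's bound [17, Theorem 5.38] states that
$$\Big|\sum_{t\in\mathbb F_q}e^{2\pi\mathrm iF(t)/q}\Big|\le(\deg F-1)\sqrt q\qquad\text{if } 1\le\deg F<q.$$
The coherence is therefore at most $D\sqrt{2/n}$.

The $q$ random entries of each column are centered and $D$-wise independent. The $D$th moment of a linear form in them is thus the same as for independent entries, and
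$$\mathbb E|\langle u,\alpha_j\rangle|^D\le C_Dn^{-D/2}\|u\|_2^D$$
for every fixed $u$. With $\theta=n^{-1/2+a/4}$, Markov's inequality gives
$$\Pr\big(|\langle u,\alpha_j\rangle|>\theta\|u\|_2\big)\le n^{-20b}. \tag{11}$$

**Step 2: Few large correlations.** With probability $1-o(1)$, the following holds. For every set $S$ of size $s\le2K$ and every unit vector $c$ supported on $S$,
$$|\langle Ac,\alpha_j\rangle|\le\theta(\|Ac\|_2+1)\quad\text{for all but at most } \lfloor s/2\rfloor \text{ indices } j\notin S. \tag{12}$$

To see this, take for each $S$ an $n^{-2}$-net of its unit sphere, with at most $n^{6s}$ points. Fix a net point $c$ and condition on the columns in $S$. By (11) and independence, the probability that more than $s/2$ other columns satisfy $|\langle Ac,\alpha_j\rangle|>\theta\|Ac\|_2$ is at most $(Nn^{-20b})^{s/2}$. The total failure probability is at most
$$\sum_{s\ge1}N^sn^{6s}n^{-19bs/2}=o(1).$$
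Passing from a unit vector to a nearest net point changes $Ac$ by at most $\sqrt s\,n^{-2}\le1/n$. This proves (12).

**Step 3: The RIC.** Put $\delta=\delta_{2K}$ and $\tau=\theta(\sqrt{1+\delta}+1)$. For $s,t\le2K$, let $B(s,t)$ be the maximum of $|\langle Ac,Ac'\rangle|$ over vectors of norm at most one whose supports are disjoint and have sizes at most $s$ and $t$.

Separating the exceptional indices in (12) gives
$$B(s,t)\le\tau\sqrt t+B(s,\lfloor s/2\rfloor).$$
Applying this twice and using the symmetry of $B$,
$$B(s,s)\le2\tau\sqrt s+B(\lfloor s/2\rfloor,\lfloor s/2\rfloor).$$
Since $B(0,0)=0$, we obtain $B(2K,2K)\le7\tau\sqrt{2K}$.

Let $c$ be a $2K$-sparse unit vector, and let $T$ be a uniformly random subset of its support. The columns have unit norm, so
$$\|Ac\|_2^2-1=4\,\mathbb E\langle Ac_T,Ac_{T^c}\rangle.$$
Since $\|c_T\|_2\|c_{T^c}\|_2\le1/2$, it follows that
$$\delta\le2B(2K,2K)\le14\sqrt2\,n^{-a/4}\big(\sqrt{1+\delta}+1\big).$$
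Hence $\delta\le1/2$ for large $n$. ∎
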